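# Online Sparse PCA Need Not Settle: Limit Cycles in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, Oja's method with iterative soft thresholding is described by a nonlinear PDE, whose steady states are used to predict the long-time performance of the algorithm. We ask whether a steady state is always reached, and show that it is not. For every step size, there is an open set of thresholds, signal-to-noise ratios and sparse three-point priors for which the PDE has a time-periodic solution. On the same set, the cosine similarity oscillates forever from an initial estimate drawn independently of the signal. For large step sizes, the ratio between its peaks and troughs can be arbitrarily large. The proof reduces the PDE, for all time, to an explicit cubic system in the plane. The oscillations arise because the gradient noise grows with the cosine similarity. Scaling the threshold with this noise removes them.

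## I. Introduction

Suppose that we observe independent samples

$$\mathbf y_n=\sqrt{\omega/p}\;c_n\boldsymbol\xi+\mathbf g_n,\qquad c_n\sim\mathcal N(0,1),\quad \mathbf g_n\sim\mathcal N(0,\mathbf I_p),\tag{1}$$

where $\boldsymbol\xi\in\mathbb R^p$ is an unknown sparse vector and $\omega>0$ is the signal-to-noise ratio (SNR). One way to estimate $\boldsymbol\xi$ in a single pass is to follow each step of Oja's method [1] by soft thresholding. Wang and Lu [2] call this algorithm OIST. They describe its $p\to\infty$ limit by a nonlinear PDE, and obtain its long-time performance by setting the time derivative to zero.

This last step presumes that the dynamics settles. The presumption is natural, since the data are i.i.d., the parameters are constant, and the algorithm is a stochastic gradient method without momentum. Without thresholding it is also correct, because the cosine similarity then solves a scalar ODE [2].

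In this paper, we show that it fails for OIST. The limiting dynamics can gain correlation with $\boldsymbol\xi$, lose almost all of that correlation, and regain it, without end.

The scaling limit of [2] was developed further in [3]. Related analyses of online ICA [4] and of a variant of Oja's method [5] also describe the long-time behavior through fixed points. More recent work gives error bounds for a thresholded Oja estimate [6] and the sharp sample threshold of Oja's method from a random start [7]. It is known that gradient noise adds a correction to the gradient flow in high dimensions [8], and it has been argued that such noise creates circulating currents within a stationary law [9]. To our knowledge, no solution of the PDE of [2] with a nonconvergent cosine similarity was previously known.

Periodic laws do occur in other mean-field diffusions, such as the Brusselator [10] and networks of excitable units [11], [12]. We borrow the reduction to a slow ODE from Luçon and Poquet [11], and the use of a fixed-point theorem on a set of laws from Scheutzow [10]. The results of [11], [12] concern small smooth perturbations of an Ornstein–Uhlenbeck process and do not apply here. Our restoring force is bounded and discontinuous, and the linear part of the drift can be repelling. We use an entropy estimate instead.

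Section II recalls the algorithm and its limit. Section III states the main results and identifies the term responsible for them. Section IV reduces the PDE to a planar system, whose limit cycles are constructed in Section V.

## II. The Online Algorithm and Its Scaling Limit

Let the entries of $\boldsymbol\xi$ be i.i.d. with a finitely supported law $\pi$ of unit second moment. Given a step size $\tau>0$ and a threshold $\beta>0$, OIST computes

$$\tilde{\mathbf x}_n=\mathbf x_{n-1}+\frac\tau p\,\mathbf y_n\mathbf y_n^T\mathbf x_{n-1},\qquad 
\mathbf x_n\propto\tilde{\mathbf x}_n-\frac\beta p\operatorname{sgn}(\tilde{\mathbf x}_n),\qquad\|\mathbf x_n\|=\sqrt p.\tag{2}$$

The limit equation of [2], for the conditional density of a coordinate at time $t=n/p$, is

$$\partial_tP=-\partial_x\Big[\big(\tau\omega Q\xi-\beta\operatorname{sgn}x-(\tau\omega Q^2-\beta M+g)x\big)P\Big]+g\,\partial_x^2P.\tag{3}$$

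Here $Q=\mathbf E[x\xi]$ is the cosine similarity, $M=\mathbf E|x|$, and $g=\tau^2(1+\omega Q^2)/2$.

From now on we use $\int g\,dt$ as the time variable. Since $g$ is a function of $Q$ bounded above and away from zero, this affects neither periodicity nor limits as $t\to\infty$. Equation (3) then describes the law $\mu_t$ of $(X_t,\xi)$, where

$$dX=(\theta\xi-b\operatorname{sgn}X-\lambda X)\,dt+\sqrt2\,dW,\tag{4}$$

$$\theta=\frac{2\omega Q}{\tau(1+\omega Q^2)},\qquad b=\frac{2\beta}{\tau^2(1+\omega Q^2)},\qquad\lambda=1+\theta Q-bM.\tag{5}$$

By a solution of (3) we mean such a law, with $\mathbf EX_0^2=1$.

This problem is well posed. For prescribed continuous coefficients, (4) has a unique strong solution because $-b\operatorname{sgn}x$ is bounded and nonincreasing. Two solutions driven by the same noise satisfy

$$\tfrac d{dt}|X-\tilde X|\le|\lambda||X-\tilde X|+|\theta-\tilde\theta||\xi|+|b-\tilde b|+|\lambda-\tilde\lambda||\tilde X|.$$

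Picard iteration in $L^2$ therefore gives local existence and uniqueness for (4)–(5). It also gives continuous dependence on $(t,\mu_0)$ in the Wasserstein distance $W_2$. Finally, $\frac d{dt}\mathbf EX^2=2\lambda(1-\mathbf EX^2)$. Hence $\mathbf EX^2\equiv1$, the coefficients are bounded, and the solution is global.

## III. Long-Time Dynamics: Sustained Oscillations

### A. The Main Results

We consider the sparse priors

$$\pi=\rho_0\delta_0+\rho_1\delta_{\xi_1}+\rho_2\delta_{\xi_2},\qquad\xi_1,\xi_2>0,\quad\rho_1\xi_1^2+\rho_2\xi_2^2=1.\tag{6}$$

Let $\mathcal L_b$ be the Laplace law with density $\frac b2e^{-b|x|}$, and let $\mathcal L=\mathcal L_{\sqrt2}$, which has unit variance. The initial estimate has i.i.d. entries distributed as

$$X_0=m+\sqrt{1-m^2}\,\zeta,\qquad\zeta\sim\mathcal L\text{ independent of }\xi.\tag{7}$$

As in the experiments of [2], the initial correlation comes only from the nonzero mean.

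**Theorem 1.** *For every $\tau>0$ there is a nonempty open set of parameters $(\omega,\beta,\rho_1,\rho_2,\xi_2,m)$, with $\rho_1+\rho_2<1/(5+\tau)$, on which the following hold.*

1. *The solution of (3) started from (7) satisfies*
$$0<\liminf_{t\to\infty}Q_t<\limsup_{t\to\infty}Q_t.$$
2. *Equation (3) has a time-periodic solution along which $Q_t$ is positive and nonconstant.*

**Theorem 2.** *For every $R>1$ and all sufficiently large $\tau$, the open set in Theorem 1 can be chosen so that both solutions satisfy*
$$\limsup_{t\to\infty}Q_t\ge R\,\liminf_{t\to\infty}Q_t>0.$$

*Remark 1.* The parameters lie near the point $\omega=\tau/2$, $\beta=\tau^2/\sqrt2$. The first value is the threshold of Oja's method, and the second gives the uninformative Laplace law of [2] unit variance. All our examples have $\omega<\tau/2$, where Oja's method loses the signal altogether. The prior is a small perturbation of a two-point prior by a few large entries. The resulting cosine similarity is small, but it does not depend on $p$.

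*Remark 2.* Both theorems concern the limit equation. Together with the finite-time convergence stated in [2, Thm. 1 and Prop. 1], they imply that (2) performs any prescribed number of oscillations with probability tending to one as $p\to\infty$. That convergence is stated in [2] without proof, and [3] assumes a Lipschitz nonlinearity. None of our proofs uses it.

### B. A Free Energy Identity

Put $\xi_0=0$. Write $P_j$ and $\mathbf E_j$ for the density and expectation given $\xi=\xi_j$, and $H(\cdot|\cdot)$ for relative entropy. Define

$$v=\theta\xi-b\operatorname{sgn}x-\lambda x-\partial_x\log P,\qquad D=\mathbf Ev^2,$$

so that $\partial_tP=-\partial_x(vP)$.

We use two standard facts about diffusions with constant noise, square-integrable drift, and finite initial entropy and second moment. Their Fisher information is locally integrable in time [13, Sec. 7.4]. Their entropy is absolutely continuous, with $\frac d{dt}\mathbf E\log P=\mathbf E[v\,\partial_x\log P]$ [14, Ch. 10].

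The continuity equation gives $\dot Q=\mathbf E[\xi v]$, $\dot M=\mathbf E[v\operatorname{sgn}X]$ and $\mathbf E[Xv]=0$. In particular, $|\dot Q|\le\sqrt D$. If $F=f'$ is continuous and piecewise polynomial, and the moments involved are locally bounded, then for almost every $t$,

$$\tfrac d{dt}\mathbf E_jf=\mathbf E_j[Fv]=\mathbf E_j\big[F'+(\theta\xi_j-b\operatorname{sgn}X-\lambda X)F\big].\tag{8}$$

Now set

$$\mathcal F=H(\mu\,|\,\mathcal L_b\otimes\pi)-\tau^{-1}\log(1+\omega Q^2).$$

The first term equals $\mathbf E\log P+bM-\log(b/2)$, and $\frac d{dt}\mathbf E\log P=-D+\theta\dot Q-b\dot M$. Since $\dot b/b=-\tau\theta\dot Q$ and $bM-1=\theta Q-\lambda$, we obtain

$$\dot{\mathcal F}=-D+\dot b\,(M-1/b)=-D+\tau\theta(\lambda-\theta Q)\dot Q.\tag{9}$$

Thus the only source of free energy is the variation of $b$, the ratio of the threshold to the noise level. This suggests a remedy.

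**Proposition 1.** *Replace $\beta$ in (3) by $\beta(1+\omega Q^2)$. Then every solution with finite initial entropy has $\int_0^\infty\dot Q^2dt<\infty$, and every periodic solution with finite entropy is stationary.*

*Proof.* Now $b$ is constant, so the first equality in (9) reads $\dot{\mathcal F}=-D\le-\dot Q^2$. Moreover, $\mathcal F\ge-\tau^{-1}\log(1+\omega)$. Along a periodic solution $D$ must vanish, so $v=0$. ∎

The factor $1+\omega Q^2$ is asymptotically the conditional mean of $(\mathbf y_n^T\mathbf x_{n-1})^2/p$, so the algorithm can estimate it without knowing $\omega$ or $\boldsymbol\xi$.

## IV. Reduction to a Planar System

### A. The Reduced Dynamics

Fix $\tau>0$, $\rho_1\in(0,1)$, $A,B\in\mathbb R$ and $h,r>0$. For small $\varepsilon>0$, set

$$\omega=\frac\tau2(1+A\varepsilon^2),\quad\beta=\frac{\tau^2}{\sqrt2}\Big(1+\frac54B\varepsilon^2\Big),\quad\rho_2=r^2\varepsilon^6,\quad\xi_2=\frac h{r\varepsilon}.\tag{10}$$

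We will show that, in the slow time $s=\varepsilon^2t$, the PDE follows the solution $z=(q,u)$ of

$$\begin{aligned}\tfrac54q'&=Aq+kq^3-qu^2+hu,\\ u'&=hq-\sqrt2\,r-\ell(q,u)\,u,\end{aligned}\tag{11}$$

where

$$k=\frac1{2\rho_1}-\frac{5+\tau}2,\qquad\ell(q,u)=\Big(1+\frac{2\tau}5\Big)q^2+\frac25u^2-B.$$

Here $q\approx Q/\varepsilon$, and $u$ is the rescaled estimate on the rare large entries.

*Remark 3.* The right-hand side of (11) is a gradient, except for the term $-\frac{2\tau}5q^2u$ in the second line. This term has a simple meaning. A rise in the cosine similarity increases the noise. The normalization compensates by shrinking every coordinate, which drains the few large ones. Those coordinates were supporting the cosine similarity, which therefore falls.

To state the reduction, let $U=r\varepsilon^2X$ under $\mathbf E_2$, and let $\tilde U$ be an independent copy of $U$. Put

$$\chi_b(x)=\frac x{b^2}+\frac{x|x|}{2b},\qquad\chi=\chi_{\sqrt2}.$$

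We attach to a law $\mu$ the quantities

$$\hat q=\frac{4\rho_1\xi_1}{5\varepsilon}\mathbf E_1\chi,\qquad\hat u=\mathbf E_2U,\qquad\hat z=(\hat q,\hat u),\qquad\sigma=\|U-\tilde U\|_{L^4}.$$

By (10),

$$Q=\rho_1\xi_1\mathbf E_1X+h\varepsilon^3\hat u,\qquad\sum_{j\le1}\rho_j\mathbf E_jX^2=1-\varepsilon^2\mathbf E_2U^2,\qquad\rho_1\xi_1^2=1-h^2\varepsilon^4.\tag{12}$$

Let $\mathcal C(a,N)$ be the set of laws with $\xi$-marginal $\pi$ such that

$$\mathbf EX^2=1,\qquad H(\mu|\mathcal L\otimes\pi)\le N\varepsilon^2,\qquad\mathbf E_j\cosh(aX)\le2\quad(j=0,1).$$

Along a solution, define

$$\Lambda_t=\int_0^t\lambda,\qquad a_t=e^{\Lambda_t}\min\Big\{a,\ \tfrac12e^{-\max_{t'\le t}\Lambda_{t'}}\Big\}.$$

**Proposition 2.** *Let $S,N>0$ and $0<a\le\frac12$. Let $Z$ be a compact set of initial points whose solutions of (11) exist and satisfy $u\ge0$ on $[0,S]$. There are $C,\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$, $\mu_0\in\mathcal C(a,N)$, $z(0)\in Z$, and $d:=|\hat z_0-z(0)|+\sigma_0\le\varepsilon_0$. Then, for $t\le S/\varepsilon^2$,*

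$$|\hat z_t-z(\varepsilon^2t)|+\Big|\Lambda_t-\int_0^{\varepsilon^2t}\ell(z(s))\,ds\Big|\le C(d+\varepsilon^{1/3}),\tag{13}$$

$$\sigma_t\le e^{-\Lambda_t}\sigma_0+C\varepsilon,\qquad\mathbf E_j\cosh(a_tX_t)\le2\quad(j=0,1).\tag{14}$$

*If also $t\ge t_1:=\varepsilon^{-4/3}$, then*

$$|Q_t/\varepsilon-\hat q_t|\le C\varepsilon^{1/3},\qquad H(\mu_t|\mathcal L\otimes\pi)\le\varepsilon^2\big(\tfrac12\hat q_t^2+C\varepsilon^{1/3}\big).\tag{15}$$

*Proof.* Choose $L$ so that $|z(s)|$ and $|\int_0^s\ell|$ are at most $L-1$ for all the solutions concerned. Let $[0,t^*)$, with $t^*\le S/\varepsilon^2$, be the maximal interval on which

$$|\Lambda|<L,\qquad|\hat q|<L,\qquad\|U\|_{L^4}<L,\qquad|Q|<L'\varepsilon.\tag{16}$$

The constant $L'$ is fixed in Step 6. Other constants, including $\varepsilon_0$, may depend on $L'$ unless we say otherwise. We work on $[0,t^*]$ and write $b=\sqrt2(1+\delta)$. By (5) and (10),

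$$\theta=Q\big(1+A\varepsilon^2-\tfrac\tau2Q^2\big)+O(\varepsilon^5),\qquad\delta=\tfrac54B\varepsilon^2-\tfrac\tau2Q^2+O(\varepsilon^4).\tag{17}$$

We repeatedly use the inequality

$$\int|f|\,|P-\nu|\le\Big(2H(P|\nu)\int f^2(P+\nu)\Big)^{1/2}.\tag{18}$$

It follows from Cauchy–Schwarz and the bound $\int(\sqrt P-\sqrt\nu)^2\le H(P|\nu)$.

*Step 1: Moments.* For $j\le1$ we have $b-|\theta\xi_j|\ge1$. Also $a_t\le\frac12$ and $\dot a_t\le\lambda a_t$. Hence the Itô drift of $\cosh(a_tX)$ is at most

$$a_t^2\cosh(a_tX)-a_t|\sinh(a_tX)|\le-\tfrac12a_t\big(\cosh(a_tX)-2\big).$$

So $e^{\int_0^t a/2}(\cosh(a_tX_t)-2)$ is a local supermartingale bounded below, and therefore a supermartingale. This proves the second part of (14). Since $a_t\ge ae^{-2L}$, every moment of $P_0$ and $P_1$ is bounded independently of $L'$.

*Step 2: The multiplier $\lambda$.* At a fixed time, apply the second equality in (8) to $F=\chi_b$, which satisfies $F'-b\operatorname{sgn}(x)F=b^{-2}-x^2/2$. By Step 1, $\mathbf E_j[Fv]=O(\sqrt D)$ for $j\le1$. Summing over $j\le1$ with weights $\rho_j$ and using (12) gives

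$$\lambda\sum_{j\le1}\rho_j\mathbf E_j[X\chi_b]=-\delta+\tfrac12\varepsilon^2\mathbf E_2U^2+\tfrac54\varepsilon\theta\hat q+O(\sqrt D+\varepsilon^3).\tag{19}$$

The sum on the left is at least $(1-\varepsilon^2L^2)/b^2\ge\frac14$. Together with (9) and $|\dot Q|\le\sqrt D$, this yields

$$|\lambda|\le C(\varepsilon^2+\sqrt D),\qquad\dot{\mathcal F}\le-\tfrac12D+C\varepsilon^6.\tag{20}$$

*Step 3: Entropy decay.* For $j\le1$, define the probability measures

$$\nu_j=(1-\theta^2\xi_j^2/b^2)\,e^{\theta\xi_jx}\mathcal L_b,$$

and let $H_j=H(P_j|\nu_j)$. Then

$$H(P_j|\mathcal L_b)=H_j+\theta\xi_j\mathbf E_jX+\log(1-\theta^2\xi_j^2/b^2).$$

By (12) and (17), the weighted sum of the last two terms is $Q^2/2+O(\varepsilon^4)$. The same is true of $\tau^{-1}\log(1+\omega Q^2)$. Therefore

$$\mathcal F=\rho_0H_0+\rho_1H_1+\rho_2H(P_2|\mathcal L_b)+O(\varepsilon^4).\tag{21}$$

Put $Y=\mathcal F+C\varepsilon^4$, with $C$ large enough that $Y\ge\rho_0H_0+\rho_1H_1$.

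The relative entropies of $\mu$ with respect to $\mathcal L_b\otimes\pi$ and $\mathcal L\otimes\pi$ differ by $\delta(\sqrt2M-1)+O(\delta^2)$. By (18), this difference is $O(\varepsilon^3)$ whenever either entropy is $O(\varepsilon^2)$. Thus $Y_0\le N\varepsilon^2+C\varepsilon^3$, and (20) gives $Y\le(N+1)\varepsilon^2$ throughout.

We next bound $Y$ in terms of $D$. For $j\le1$, the Fisher information of $P_j$ relative to $\nu_j$ is

$$I_j=\mathbf E_j(v+\lambda X)^2\le C(D+\varepsilon^4).$$

Since $\nu_j$ is log-concave, the HWI inequality [15] gives $H_j\le W_2(P_j,\nu_j)\sqrt{I_j}$. (The kink at zero is handled by replacing $|x|$ with $\sqrt{x^2+\eta}$ and letting $\eta\downarrow0$.) By [16, Thm. 6.15] and (18),

$$W_2(P_j,\nu_j)^2\le2\int x^2|P_j-\nu_j|\le C\sqrt{H_j}.$$

It follows that $H_j\le C(D+\varepsilon^4)^{2/3}$.

For $j=2$, both $\theta\xi_2$ and $\lambda$ are bounded, so

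$$\mathbf E_2\log P_2\le\|P_2\|_\infty\le\mathbf E_2|\partial_x\log P_2|\le\mathbf E_2|v|+C(1+\mathbf E_2|X|).$$

Since $\rho_2\mathbf E_2|v|\le\sqrt{\rho_2D}$ and $\rho_2\mathbf E_2|X|\le C\varepsilon^4$, we get $\rho_2H(P_2|\mathcal L_b)\le D+C\varepsilon^4$.

As $Y\le1$, these bounds and (21) imply $Y^{3/2}\le C(D+\varepsilon^4)$. By (20), $\dot Y\le-Y^{3/2}/C+C\varepsilon^4$, and so $Y_t\le C(t^{-2}+\varepsilon^{8/3})$. In summary,

$$Y_t\le(N+1)\varepsilon^2\ \text{ for all }t\le t^*,\qquad Y_t\le C\varepsilon^{8/3}\ \text{ for }t_1\le t\le t^*.\tag{22}$$

Also by (20), $\int_t^{t^*}D\le2Y_t+C\varepsilon^4$. We apply Cauchy–Schwarz separately before and after $t_1$, as in the Łojasiewicz finite-length argument, and obtain the key estimate

$$\int_0^{t^*}\mathcal E\,dt\le C\varepsilon^{1/3},\qquad\mathcal E:=\sqrt D+\varepsilon\sqrt Y+\varepsilon^3.\tag{23}$$

*Step 4: The equation for $\hat q$.* Let $f$ have polynomial growth, and write $\mathcal L[f]$ for its mean under $\mathcal L$. By (18), (22) and an expansion of $\nu_j$,

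$$\mathbf E_jf=\mathcal L[f]+O(\varepsilon)\ \ (j\le1),\qquad\mathbf E_1f=\theta\xi_1\mathcal L[xf]+O(\sqrt Y+\varepsilon^2)\ \ (f\text{ odd}).\tag{24}$$

We have $\chi'=\frac12+|x|/\sqrt2$ and $\mathcal L[|x|^n]=n!\,2^{-n/2}$. Hence

$$\mathcal L[x\chi]=\tfrac54,\qquad\sqrt2\,\mathcal L[|x|\chi']=\tfrac32,\qquad\mathcal L[x^2\chi']=2.$$

Taking $f=\chi$ in (24) gives

$$|Q-\varepsilon\hat q|\le C_1\sqrt Y+C\varepsilon^2,\tag{25}$$

where $C_1$ does not depend on $L'$. The sum in (19) is $\frac54+O(\varepsilon)$, and $\varepsilon\lambda=O(\mathcal E)$. Thus (17), (19) and (25) give

$$\lambda=\varepsilon^2\Big[\big(1+\tfrac{2\tau}5\big)\hat q^2+\tfrac25\mathbf E_2U^2-B\Big]+O(\mathcal E).\tag{26}$$

In particular, $2\delta+\frac52\lambda=\varepsilon^2(\frac52\hat q^2+\mathbf E_2U^2)+O(\mathcal E)$.

Since $\chi''-\sqrt2\operatorname{sgn}(x)\chi'=-x$, identity (8) with $f=\chi$ reads

$$\tfrac54\varepsilon\dot{\hat q}=-Q+h\varepsilon^3\hat u+\theta\rho_1\xi_1^2\,\mathbf E_1\chi'-\sqrt2\,\delta\rho_1\xi_1\mathbf E_1[\chi'\operatorname{sgn}X]-\lambda\rho_1\xi_1\mathbf E_1[X\chi'].$$

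By (20) and (24), the last two terms equal $-\frac32\delta\theta-2\lambda\theta+O(\varepsilon\mathcal E)$. To evaluate $\mathbf E_1\chi'$, take $F=x$ in (8):

$$b\,\mathbf E_1|X|=1+\theta\xi_1\mathbf E_1X-\lambda\mathbf E_1X^2+O(\sqrt D)=1+\theta^2/\rho_1-\lambda+O(\mathcal E).$$

So $\mathbf E_1\chi'=1+\frac12(\theta^2/\rho_1-\delta-\lambda)+O(\mathcal E)$, and

$$\tfrac54\varepsilon\dot{\hat q}=\theta-Q+h\varepsilon^3\hat u+\theta\Big(\frac{\theta^2}{2\rho_1}-2\delta-\frac52\lambda\Big)+O(\varepsilon\mathcal E).$$

Substituting (17), (25) and (26), we arrive at

$$\tfrac54\dot{\hat q}=\varepsilon^2\big[A\hat q+k\hat q^3-\hat q\,\mathbf E_2U^2+h\hat u\big]+O(\mathcal E).\tag{27}$$

*Step 5: The large entries.* By (4) and (10),

$$dU=(h\varepsilon\theta-r\varepsilon^2b\operatorname{sgn}U-\lambda U)\,dt+\sqrt2\,r\varepsilon^2dW.$$

With $z=(q,u)$ evaluated at $\varepsilon^2t$, set

$$\Delta=U-u,\qquad w=(\mathbf E_2\Delta^4+\varepsilon^4)^{1/4},\qquad G=|\hat q-q|+w.$$

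Then $|\hat u-u|\le w$ and $|\mathbf E_2U^2-u^2|\le2Lw$. By (26),

$$\lambda=\varepsilon^2\ell(z)+O(\varepsilon^2G+\mathcal E).\tag{28}$$

The drift of $\Delta$ is therefore

$$-r\varepsilon^2b(\operatorname{sgn}U-1)-\varepsilon^2\ell(z)\Delta+(1+|U|)\,O(\varepsilon^2G+\mathcal E).$$

Because $u\ge0$, we have $\Delta^3(\operatorname{sgn}U-1)\ge0$. Itô's formula and Hölder's inequality give

$$\dot w\le C(\varepsilon^2G+\mathcal E)+3r^2\varepsilon^4/w\le C(\varepsilon^2G+\mathcal E).$$

Combined with (27), this shows $\dot G\le C(\varepsilon^2G+\mathcal E)$. Since $G_0\le2d+\varepsilon$, Gronwall's inequality and (23) give $G\le C(d+\varepsilon^{1/3})$. Integrating (28) completes (13).

Next, run $U$ and $\tilde U$ with independent noises. The drift of $e^\Lambda(U-\tilde U)$ points toward zero, by monotonicity of $\operatorname{sgn}$. Hence $\frac d{dt}(e^\Lambda\sigma)^4\le C\varepsilon^4(e^\Lambda\sigma)^2$, which gives the first part of (14).

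*Step 6: Closing the argument.* Enlarging $C_1$ if needed, (12) and (18) give $|Q_0|\le C_1\sqrt N\varepsilon+O(\varepsilon^3)$. Choose $L'=L+C_1\sqrt{N+1}+1$. For small $\varepsilon_0$, all of (16) holds at $t=0$. By Step 5, (22) and (25), it still holds strictly at $t^*$. Thus $t^*=S/\varepsilon^2$.

Finally, (15) follows from (22), (25), the definition of $\mathcal F$, and the comparison of the two relative entropies in Step 3. ∎

### B. From Finite to Infinite Time

We say that (11) has an *accessible cycle* if both of the following hold:

- It has a hyperbolic attracting periodic orbit $\gamma\subset\{q>0,\,u>0\}$ with $\oint_\gamma\ell\,ds>0$.
- Some orbit leaves the line $u=0$ transversally at a point $(q_0,0)$, stays in $\{u>0\}$, and converges to $\gamma$.

This property persists under perturbations that are $C^1$-small on compact sets.

**Proposition 3.** *Suppose that (11) has an accessible cycle, and let $m_0=5q_0/(4\sqrt{\rho_1})$. For all small $\varepsilon$, equation (3) with the parameters (10) has a periodic solution. Both this solution and the solution started from (7) with $m=m_0\varepsilon$ satisfy*

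$$\liminf_{t\to\infty}\frac{Q_t}\varepsilon=\min_\gamma q+O(\varepsilon^{1/3}),\qquad\limsup_{t\to\infty}\frac{Q_t}\varepsilon=\max_\gamma q+O(\varepsilon^{1/3}).\tag{29}$$

*The same holds if each of $\rho_1,A,B,h,r,m_0$ is changed by at most $\varepsilon$.*

*Proof.* Fix $z_*\in\gamma$ and a transversal through it. For $z$ in a small closed disc $Z$ around $z_*$, let $T(z)$ be the time at which its orbit meets the transversal after $n$ turns. Take $n$ large and then $Z$ small. Then $T$ is continuous, the endpoint is within $\frac12|z-z_*|$ of $z_*$, and $\int_0^{T(z)}\ell\ge2$.

*A return map on laws.* Near $\gamma$, each period makes a positive contribution to $\int\ell$. So there is $L_0>0$ such that $\int_{s_1}^{s_2}\ell\ge-L_0$ for all $0\le s_1\le s_2$, along the orbits starting in $Z\cup\{(q_0,0)\}$. Put $a=\frac12e^{-L_0-1}$. Take $N$ larger than $m_0^2+1$ and than the supremum of $q^2+1$ on these orbits.

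With these choices, Proposition 2 returns the law to $\mathcal C(a,N)$ at any time $t\ge t_1$ in its range with $\Lambda_t\ge0$, provided $d$ and $\varepsilon$ are small. Indeed, (13) gives $a_t\ge a$, and (14)–(15) then give the required bounds.

For $\mu\in\mathcal C(a,N)$ with $\hat z(\mu)\in Z$ and $\sigma(\mu)$ small, let $\Psi\mu$ be the solution started from $\mu$, at time $T(\hat z(\mu))/\varepsilon^2$. Apply Proposition 2 with $z(0)=\hat z(\mu)$. At the return time $\Lambda\ge1$, so $\Psi\mu\in\mathcal C(a,N)$. For some $C_2\ge1$,

$$|\hat z(\Psi\mu)-z_*|\le\tfrac12|\hat z(\mu)-z_*|+C_2\big(\sigma(\mu)+\varepsilon^{1/3}\big),\qquad\sigma(\Psi\mu)\le e^{-1}\sigma(\mu)+C_2\varepsilon.$$

Let $J=|\hat z-z_*|+8C_2\sigma$. Since $1+8/e<4$, there is $d_0>0$, independent of $\varepsilon$, such that

$$J(\Psi\mu)\le\tfrac12J(\mu)+C\varepsilon^{1/3}\quad\text{on }\ \mathcal B:=\{\mu\in\mathcal C(a,N):J(\mu)\le d_0\}.\tag{30}$$

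For small $\varepsilon$, the set $\mathcal B$ is invariant, and $J$ is eventually $O(\varepsilon^{1/3})$ along every orbit of $\Psi$. Apply Proposition 2 at each late return, with $z(0)=z_*$ and $S=2\max_ZT$. The windows on which (15) holds overlap, and each covers a full period of $\gamma$. Hence (29) holds for every solution that enters $\mathcal B$.

*The initial estimate.* For the law (7), direct computation gives

$$H(\mu_0|\mathcal L\otimes\pi)=m^2+O(|m|^3),\qquad\mathbf E\cosh(X_0/2)\le\tfrac87\cosh(m/2),\qquad\mathbf E\chi(X_0)=m+O(m^2).$$

Thus $\mu_0\in\mathcal C(a,N)$, $\hat z_0=(q_0,0)+O(\varepsilon)$, and $\sigma_0=O(\varepsilon^2)$. Choose $S$ so that the orbit of $(q_0,0)$ has $|z(S)-z_*|\le d_0/2$ and $\int_0^S\ell\ge2$. Proposition 2 shows that $\mu_{S/\varepsilon^2}\in\mathcal B$ for small $\varepsilon$.

*The periodic solution.* Write $z_*=(q_*,u_*)$, put $d_1=d_0/(2+16C_2)$, and let

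$$\mathcal K=\{\mu\in\mathcal C(a,N):|\hat q-q_*|\le d_1,\ \mathbf E_2(U-u_*)^4\le d_1^4\}.$$

This set is convex. Its moment bounds and the lower semicontinuity of relative entropy make it weakly compact, and on it weak convergence coincides with $W_2$ convergence. Moreover,

$$\{\mu\in\mathcal B:J(\mu)\le d_1\}\subset\mathcal K\subset\mathcal B.$$

By (30), for small $\varepsilon$ the set $\mathcal K$ is nonempty and some iterate of $\Psi$ maps it into itself. This iterate is continuous by Section II. The Schauder–Tychonoff theorem gives a fixed point, and hence a periodic solution.

Finally, changing the parameters by at most $\varepsilon$ adds only $O(\varepsilon^3)$ to (26), (27) and the drift of $U$. This is absorbed by $\mathcal E$, and all the constants are locally uniform in the parameters. ∎

## V. Limit Cycles of the Reduced System

It remains to find accessible cycles. Put $c=1+2\tau/5>1$. We are free to choose $A,B\in\mathbb R$ and $h,r,k>0$, the last by taking $\rho_1=1/(5+\tau+2k)$. The symbols $x,y,\delta,\eta$ have new meanings in this section.

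### A. Cycles Near a Homoclinic Loop

Both constructions use the following classical argument.

**Lemma 1.** *Consider a smooth family*

$$x''+\mathcal U_{\delta,\kappa}'(x)=\delta\,\big(\varphi_{\delta,\kappa}(x)-\kappa\big)\,x',$$

*where $\mathcal U_{0,\kappa}=\mathcal U$ and $\varphi_{0,\kappa}=\varphi$ do not depend on $\kappa$. Suppose that at $\delta=0$ there is a homoclinic loop to a hyperbolic saddle $x_*$, and that $\varphi>\varphi(x_*)$ on the rest of the loop. Then there are arbitrarily small $\delta>0$, with $\kappa$ bounded, for which an unstable separatrix of the saddle converges to a hyperbolic attracting cycle. The separatrix and the cycle can be taken arbitrarily close to the loop in Hausdorff distance.*

*Proof.* Measured by the energy $\frac12x'^2+\mathcal U_{\delta,\kappa}$, the splitting of the separatrices is the smooth function

$$\delta\int(\varphi-\kappa)x'^2ds+O(\delta^2),$$

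where the integral is taken along the unperturbed loop. The integral has a simple zero at $\kappa_*=\int\varphi x'^2/\int x'^2>\varphi(x_*)$. For small $\delta>0$, the loop therefore persists at some $\kappa=\kappa_*+O(\delta)$ and splits transversally as $\kappa$ varies. The trace at the saddle is $\delta(\varphi(x_*)-\kappa_*)+O(\delta^2)<0$.

The Andronov–Leontovich theorem [17, Sec. 6.2] now applies. When the trace is negative and the unstable separatrix returns just inside the loop, the first-return map is a contraction. Its fixed point is a hyperbolic cycle that attracts the separatrix. ∎

To prove that such a cycle is accessible, we show that a stable separatrix of the same saddle arrives transversally from the line $u=0$. Points of this line on one side of the crossing pass near the saddle and leave along the unstable separatrix of Lemma 1. They therefore enter the basin of the cycle.

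### B. Arbitrary Step Sizes

*Proof of Theorem 1.* Let $\Omega=2(c-1)/\sqrt5$. Given $\alpha_1,\alpha_2>0$ and a small $\eta>0$, set

$$h=(1+c)\eta,\qquad k=\tfrac58\eta\Omega\alpha_1,\qquad A=-k-c\eta^2,$$

$$B=c+\tfrac25\eta^2-\eta\Omega\alpha_2,\qquad\sqrt2\,r=h-\eta^2\Omega\alpha_2.$$

Substitute

$$q=1+\frac{\eta\Omega}{2c}\,y,\qquad u=\eta\Big(1+\frac{c-1}{2c}\,x\Big),$$

and use $\eta\Omega s$ as time. Up to terms that are $O(\eta)$ in $C^1$ on compact sets, (11) becomes

$$x'=-\alpha_2x-y(1+x),\qquad y'=\alpha_1y+x-\nu x^2,\qquad\nu=\frac1{2c}<\frac12.\tag{31}$$

In these variables $\ell=\eta\Omega(\alpha_2+y)+O(\eta^2)$, and $u=0$ is the line $x=-2c/(c-1)$.

*The cycle.* For $x>-1$, the variable $\psi=\log(1+x)$ satisfies

$$\psi''+x\Big(1-\nu x-\frac{\alpha_1\alpha_2}{1+x}\Big)=(\alpha_1-\alpha_2e^{-\psi})\psi'.$$

Choose $\alpha_1\alpha_2=1-\delta^2$ and $\alpha_2-\alpha_1=\kappa\delta^2$. Put $\psi=\delta^2\Xi$ and multiply time by $\delta$. This gives

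$$\Xi''+\Xi+(1-\nu)\Xi^2+O(\delta^2)=\delta\big(\Xi-\kappa+O(\delta^2)\big)\Xi',$$

where both remainders are smooth functions of $(\Xi,\delta,\kappa)$. At $\delta=0$ there is a homoclinic loop to the right of the saddle $\Xi=-1/(1-\nu)$. Lemma 1 applies with $\varphi=\Xi$.

We obtain a cycle of (31) and a saddle $(x_*,y_*)$, with $-1<x_*<0$, that has an unstable separatrix converging to the cycle. All three lie within $O(\delta^2)$ of the origin. In particular, $\alpha_2+y>0$ on the cycle.

*Accessibility.* Let $f(x)=(\nu x^2-x)/\alpha_1$, which is decreasing for $x<0$. The saddle satisfies $y_*=f(x_*)>0$ and $(1+x_*)(1-\nu x_*)=\alpha_1\alpha_2$. Consider the region

$$\mathcal R=\{x<x_*,\ y_*\le y\le f(x)\}.$$

In $\mathcal R$ we have $y'=\alpha_1(y-f(x))\le0$. We also have $x'>0$. This is immediate for $x\le-1$, while for $-1<x<x_*$,

$$x'\ge\frac{-x}{\alpha_1}\big[\alpha_1\alpha_2-(1+x)(1-\nu x)\big]>0.$$

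Since $y'=0$ on its upper boundary, $\mathcal R$ is invariant in backward time. It contains no equilibrium.

If $\lambda_-<0$ is the stable eigenvalue of the saddle, the stable direction has slope $\alpha_1f'(x_*)/(\alpha_1-\lambda_-)\in(f'(x_*),0)$. So one stable separatrix lies in $\mathcal R$. In backward time it is monotone in both coordinates and cannot converge, so $x\to-\infty$ along it. It therefore crosses the line $u=0$ transversally.

It follows that (11) has an accessible cycle for small $\eta$. A closed orbit cannot have constant $q$, so Proposition 3 gives both assertions of the theorem once $\varepsilon$ is small. Since $k>0$, we also have $\rho_1+\rho_2<1/(5+\tau)$. For fixed $\varepsilon$, the map

$$(\rho_1,A,B,h,r,m_0)\mapsto(\omega,\beta,\rho_1,\rho_2,\xi_2,m)$$

is a local diffeomorphism. The last assertion of Proposition 3 therefore provides an open set. ∎

### C. Oscillations of Large Relative Amplitude

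*Proof of Theorem 2.* For $0<\eta<\frac13$, set

$$A=-\tfrac54,\quad k=\tfrac5{12}c(1-\delta),\quad B=1-\delta\kappa,\quad h^2=\tfrac54\eta,\quad r=c^{-3/2}.$$

Substitute $q=x/\sqrt c$ and $u=5y/(4h\sqrt c)$. Up to terms that are $O(1/c)$ in $C^1$ on compact sets, $\ell=x^2-B$ and (11) becomes

$$x'=y-V_\delta(x),\qquad y'=\eta x-(x^2-B)y,\qquad V_\delta(x)=x-\tfrac13(1-\delta)x^3.\tag{32}$$

Eliminating $y$ gives

$$x''+(x^2-B)V_\delta(x)-\eta x=\delta(-x^2-\kappa)x'.$$

*The cycle.* At $\delta=0$ the potential is $\mathcal U=-\frac12(V_0^2+\eta x^2)$. Its positive critical points are a minimum $x_-$ and a maximum $x_+$, where

$$x_\pm^2=2\pm\sqrt{1-3\eta}.$$

Since $\mathcal U(x_+)<0=\mathcal U(0)$, the saddle $x_+$ has a homoclinic loop covering an interval $[x_0,x_+]$ with $0<x_0<x_-$. As $\eta\to0$, we have $x_+\to\sqrt3$, $x_-\to1$ and $V_0(x_0)^2\le-2\mathcal U(x_+)\to0$. Hence $x_0\to0$. Fix $\eta$ so that $x_+/x_0>2R$.

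On the half-line $\{y=0,\,x>0\}$ we have $y'=\eta x>0$. The saddle has $y=V_0(x_+)>0$, so the whole loop lies in $\{y>0\}$. Lemma 1, with $\varphi=-x^2$, gives a cycle in the open quadrant on which $\max x/\min x>2R$. Integrating $y'/y$ around it shows that

$$\oint(x^2-B)\,ds=\oint\frac{\eta x}y\,ds>0.$$

*Accessibility.* At $\delta=0$, follow the stable separatrix in $\{x>x_+\}$ backward in time. Since $\mathcal U$ decreases on $(x_+,\infty)$, it reaches $x=\sqrt3$, where $y=x'<0$. It therefore crosses $y=0$. The crossing is transversal, so it persists for small $\delta$.

Consequently, for all large $c$, that is, for all large $\tau$, system (11) has an accessible cycle with $\max q/\min q>2R$. Proposition 3 completes the proof as before. ∎

## VI. Conclusion

We showed that the steady states of the high-dimensional limit of OIST do not determine its long-time behavior. At every step size, there are sparse priors and thresholds for which the limit has periodic solutions, and for which the cosine similarity oscillates forever from an initial estimate independent of the signal. The peak-to-trough ratio can be arbitrarily large. The cause is a fixed threshold acting against noise that grows with the quality of the estimate. When the threshold is scaled with that noise, the limit has a Lyapunov function.

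Several questions remain open. We proved that the oscillating solutions stay close to a cycle of the reduced system, but not that they converge to a single periodic solution. Our parameter sets are small and our priors have two nonzero atoms. We do not know whether oscillations also occur for the two-point prior used in the experiments of [2], or with a cosine similarity close to one.
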